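# Dimension-Free Single-Queried Descent for Combinatorial Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box objective on $\{0,1\}^d$ is often optimized through its product-Bernoulli relaxation, using gradient estimates that cost one query each. The variance of these estimates grows with $d$. We show that the cost of optimization need not. For any objective with values in $[0,1]$, and with the Bernoulli parameters kept a fixed small margin away from $0$ and $1$, $O(\min\{\varepsilon^{-4},\sqrt d\,\varepsilon^{-3}\})$ noisy queries find a point whose coordinatewise optimality gaps have Euclidean norm at most $\varepsilon$. We prove a matching lower bound for all algorithms, even with an exact oracle. It is tight up to a constant in high dimension, and up to logarithms down to polylogarithmic dimension. Without the margin, $O(\varepsilon^{-6})$ queries suffice in every dimension.

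## 1. Introduction

Suppose that $Q:\{0,1\}^d\to[0,1]$ is available only through a **pointwise oracle**, which may be noisy. A common way to minimize it is to draw the bits independently and descend on the multilinear function

$$v(x)=\mathbb E_{Y\sim P_x}[Q(Y)],\qquad P_x=\bigotimes_{i=1}^d\mathrm{Bernoulli}(x_i).$$

One query is enough for an unbiased estimate of $g=\nabla v$. REINFORCE (Williams, 1992) is the classical example, and Sornwanee (2026) constructs a whole family of such **single-queried** gradients. That paper proposes single-queried descent for large problems and tests it for $d\le30$, without a convergence guarantee. Two questions remain. How many queries does descent need as $d$ grows? Could a better estimator need fewer?

Global minimization can require order $2^d$ queries, so we ask for stationarity. We keep $x$ in a box $[\gamma,1-\gamma]^d$ and write $\delta_i(x)$ for the largest decrease of $v$ available by changing $x_i$ alone. For a fixed small margin $\gamma$, and $d$ at least polylogarithmic in $1/\varepsilon$, we prove that reaching $\mathbb E\|\delta\|_2\le\varepsilon$ takes

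$$\widetilde\Theta\left(\min\left\{\frac{\sqrt d}{\varepsilon^3},\ \frac1{\varepsilon^4}\right\}\right)$$

queries. The cost stops growing once $d$ passes $\varepsilon^{-2}$, although estimating even one gradient can take $\Omega(d)$ queries. The upper bound assumes only that $Q$ is bounded and has no logarithmic factor. The lower bound covers every adaptive algorithm, so control variates and multi-query estimators cannot improve the worst-case rate beyond logarithms.

The rate is attained by **Dithered Posterior Descent (DPD)**.

> **Algorithm 1: Dithered Posterior Descent**
>
> **Input:** margin $\gamma$, batch size $N$, number of rounds $K$.
>
> Put $I=[\gamma,1-\gamma]$, $a(t)=(t-\gamma)(1-\gamma-t)$, $\eta=1/(4\sqrt K)$ and $\tau(t,\zeta)=t+\eta a(t)\zeta$. Let $m_0$ be the uniform density on $I$. Let $m_{k+1}$ be the density of $\tau(t,\zeta)$ for independent $t\sim m_k$ and $\zeta\sim\mathrm{Unif}[-1,1]$.
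>
> Draw $x^{(0)}$ uniformly from $I^d$. For $k=0,\dots,K-1$:
>
> 1. **Select.** Query $Y\sim P_{x^{(k)}}$, observe the answer $R$, and keep $Y$ with probability $1-R/2$. Repeat until $N$ samples are kept. Let $n_i$ count those with $Y_i=1$.
> 2. **Refit.** Independently for each $i$, draw $\xi_i^{(k)}$ with density proportional to $m_k(t)\,t^{n_i}(1-t)^{N-n_i}$.
> 3. **Dither.** Set $x_i^{(k+1)}=\tau(\xi_i^{(k)},\zeta_i)$ with independent $\zeta_i\sim\mathrm{Unif}[-1,1]$.
>
> **Return** $\xi^{(k)}$ for a uniformly random $k$.

Coordinate $i$ of a kept sample has mean $x_i-x_i(1-x_i)g_i/(2-v)$. So selection is a natural-gradient REINFORCE step, with one query per Monte Carlo sample.

**Why the variance argument falls short.** The average of $N$ samples has squared error of order $d/N$, and the usual descent lemma charges for all of it. However, independent mean-zero noise does not change the expectation of a multilinear function. The difficulty is the boundary, where noise has to be pushed back into the box and acquires a drift. We therefore track the law of the iterate, through a free energy whose initial value does not depend on $d$.

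## 2. Related Work

### 2.1 Score-function estimators and variance reduction

REBAR (Tucker et al., 2017), RELAX (Grathwohl et al., 2018) and ARM (Yin and Zhou, 2019) reduce the variance of REINFORCE. Sornwanee (2026) obtains unbiased pathwise estimators from one query. These works concern the estimate at a given point, whereas we count the queries of the whole optimization.

### 2.2 Population methods and sampling

Selecting samples and refitting a product law is the scheme of estimation-of-distribution algorithms (Mühlenbein and Paaß, 1996) and of reward-weighted EM (Dayan and Hinton, 1997). Our first two steps form a Gibbs sampler with replicated latent variables, an idea of Müller (1999) and Doucet et al. (2002). The closest version is the reversible evolutionary model of Lember and Watkins (2019), who study its stationary law. Reading small entropy dissipation as approximate stationarity follows Balasubramanian et al. (2022). Monotone improvement in teams of independent learners goes back to Narendra and Wheeler (1983). We add the dithering step and the dimension-free analysis.

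### 2.3 Zeroth-order methods and potential games

General stochastic zeroth-order methods reach a small Euclidean gradient in $O(d/\varepsilon^4)$ evaluations (Ghadimi and Lan, 2013), or $O(d/\varepsilon^3)$ with variance reduction (Fang et al., 2018). Both evaluate several points under the same noise. Malladi et al. (2023) avoid the factor $d$ by assuming that the Hessian has low effective rank.

Our problem is also a game in which $d$ players share one cost. Song et al. (2022) reach $\|\delta\|_\infty\le\varepsilon$ with $\widetilde O(d/\varepsilon^3)$ samples. Comparing norms turns this into $\widetilde O(d^{5/2}/\varepsilon^3)$ for $\|\delta\|_2$ and $\widetilde O(d^4/\varepsilon^3)$ for $\|\delta\|_1$. Dong et al. (2024) obtain $\mathrm{poly}(d)/\varepsilon^5$ with simultaneous updates. We know of no earlier Euclidean guarantee that is sublinear in $d$ for every bounded $Q$.

Our lower bounds build on the standard hidden linear function (see Shamir, 2013), on hidden paths without spurious stationary points (Hubáček and Yogev, 2017; Babichenko and Rubinstein, 2020), and on the cube of Klee and Minty (1972).

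## 3. Stationarity

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $C_\gamma$ may depend on $\gamma$. We write $\sigma(t)=t(1-t)$.

**Definition 3.1.** On query $y$, an *oracle* returns $R\in[0,1]$ whose conditional mean given the past is $Q(y)$. It is *exact* if $R=Q(y)$ and *Bernoulli* if $R\in\{0,1\}$.

**Definition 3.2.** Let $0\le\gamma\le1/8$ and $x\in I^d$. The *gap* of coordinate $i$ is

$$\delta_i(x)=\max_{t\in I}\ g_i(x)(x_i-t)=|g_i(x)|\,z_i,$$

where $z_i$ is the distance from $x_i$ to the endpoint of $I$ in the direction $-g_i(x)$.

The vector $\delta$ vanishes exactly at the first-order stationary points of $v$ on the box. Up to signs, it is the scaled gradient of Coleman and Li (1996), and $\|\delta\|_1$ is the Frank–Wolfe gap.

### 3.1 A Dimension-Free Rate

**Theorem 3.3.** For every $Q:\{0,1\}^d\to[0,1]$ and every oracle, DPD makes at most $2NK$ queries in expectation. If $\gamma>0$, its output satisfies

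$$\mathbb E\|\delta\|_2^2\le C\left(\min\left\{\frac1N,\frac d{N^2}\right\}+\frac1{\gamma K}\right).$$

If $\gamma=0$, it satisfies $\mathbb E\|\delta\|_1\le C(d/N+N/K)$.

The proof is in Appendix B. It compares the law of the iterate with the reference law $m_k^{\otimes d}$. Selection and refitting lower a free energy unless the law is locally the reference tilted by $(1-v/2)^N$. Dithering lowers it unless the law is locally not tilted at all. In a typical round neither step lowers it much, and this forces the gradient to be small away from the boundary.

**Corollary 3.4.** Let $0<\varepsilon\le1$. The following expected numbers of queries suffice.

1. For $\gamma>0$, $O(\gamma^{-1}\min\{\varepsilon^{-4},\sqrt d\,\varepsilon^{-3}\})$ queries give $\mathbb E\|\delta\|_2\le\varepsilon$.
2. On the full cube $[0,1]^d$, $O(\varepsilon^{-6})$ queries give $\mathbb E\|\delta\|_2\le\varepsilon$, and $O(d^2\varepsilon^{-3})$ queries give $\mathbb E\|\delta\|_1\le\varepsilon$.
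3. For $\gamma>0$, $C_\gamma\varepsilon^{-12}$ queries give a point at which the projection of $-g$ onto the tangent cone of the box has expected norm at most $\varepsilon$.

The third statement shows that independence of $d$ does not rely on the scaling in Definition 3.2.

### 3.2 Examples

**Example 3.5 (Majority).** Let $d$ be odd and let $Q(y)$ be the majority of $y\oplus w$ for a hidden string $w$. At the center of the cube, the entries of $g$ have size $\Theta(d^{-1/2})$ and their signs encode $w$. An estimate with small constant Euclidean error reveals most of $w$, so it needs $\Omega(d)$ one-bit answers. For large $d$, DPD finishes long before that.

**Example 3.6 (Tabular policies).** Consider an episodic task with $d$ binary decision points, each visited at most once per episode, and total cost in $[0,1]$. An episode under a deterministic policy $y$ is a query. Theorem 3.3 gives stationarity after a number of episodes that is independent of the horizon and of the numbers of states and agents.

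## 4. Optimality

### 4.1 Two Hard Families

**Proposition 4.1.** Let $0\le\gamma\le10^{-3}$, $T\ge2$ and $d\ge C\log^3T$. For every randomized algorithm making at most $T$ Bernoulli queries, there is a $Q$ on which its output satisfies

$$\mathbb E\|\delta\|_1\ge\begin{cases}c\sqrt d\,T^{-1/4}&\text{if }d\ge\sqrt T,\\[2pt] c\left(\dfrac{d^2}{T\log^2T}\right)^{1/3}&\text{if }d<\sqrt T.\end{cases}$$

The first family is a clipped linear function. The second is a long valley guarded by a sequence of hidden strings, each of which must be learned from a weak signal before the next becomes visible. The proofs are in Appendix C.

### 4.2 Exact Values Do Not Help

With a positive margin, every $P_x$ has exponentially small atoms. The noise can then be stored in the objective itself.

**Proposition 4.2.** If $\gamma>0$ and $d\ge C_\gamma\log^3T$, Proposition 4.1 also holds for an exact oracle.

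Let $\mathcal E_p(d,T)$ be the infimum, over algorithms making at most $T$ queries, of $\sup_Q\mathbb E\|\delta\|_p$.

**Theorem 4.3.** Let $0<\gamma\le10^{-3}$, $T\ge2$, $d\ge C_\gamma\log^3T$ and $1\le p\le2$. Put $\rho=\min\{T^{-1/4},d^{1/6}T^{-1/3}\}$. For both exact and Bernoulli oracles,

$$\frac{c\,\rho}{(\log T)^{2/3}}\le d^{1/2-1/p}\,\mathcal E_p(d,T)\le C_\gamma\,\rho.$$

The logarithm can be dropped when $d\ge\sqrt T$.

*Proof.* We have $d^{-1/2}\|\delta\|_1\le d^{1/2-1/p}\|\delta\|_p\le\|\delta\|_2$. The lower bound therefore follows from the two propositions.

For the upper bound, Lemma A.1 gives $\|\delta\|_2^2\le1/(2\gamma)$ everywhere, so we may assume $T$ is large. Run DPD with $N=\lceil\min\{\sqrt T,(dT)^{1/3}\}\rceil$ and $K=\lfloor T/(4N)\rfloor$. Each sample is kept with conditional probability at least $1/2$, so the budget is exceeded with probability at most $e^{-NK/2}$. In that event, stop and return any point of the box. This adds at most $1/(\gamma K)$ to the bound of Theorem 3.3. ∎

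## 5. Conclusion

For a fixed small margin, we determined up to logarithms the query complexity of stationarity for the product-Bernoulli relaxation, in every norm between $\ell_1$ and $\ell_2$. Single-queried samples attain it, and in the Euclidean norm it is bounded independently of the dimension. The guarantees are local, are relative to the range of $Q$, and do not rule out gains from variance reduction on particular objectives.

On the full cube with a Bernoulli oracle, our bounds determine the cost $\widetilde\Theta(d^2/\varepsilon^3)$ of the Frank–Wolfe gap. They place the dimension-free Euclidean exponent there only between $4$ and $6$. Its value remains open, as does the best exponent for the projected gradient.

# Appendix

## A. The Bernoulli Relaxation

Since $v$ is multilinear, $g_i$ does not depend on $x_i$. Also $|g_i|\le1$.

**Lemma A.1.** We have $\sum_i\sigma(x_i)g_i(x)^2\le1/4$. In particular, $\|g\|_2^2\le1/(2\gamma)$ on $I^d$. If $x'$ has independent coordinates with means $x_i$ and variances at most $\lambda\sigma(x_i)$, where $\lambda\le1/2$, then $\mathbb Ev(x')=v(x)$, $\mathbb Eg(x')=g(x)$, and

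$$\operatorname{Var}v(x')\le\lambda/4,\qquad\sum_i\sigma(x_i)\operatorname{Var}g_i(x')\le\lambda/2.$$

*Proof.* Expand $v(x')=\sum_{J\subseteq[d]}\partial_Jv(x)\prod_{i\in J}(x_i'-x_i)$, and likewise $g_i(x')$. The products are orthogonal, which gives the means. Taking $x'\sim P_x$ gives

$$\sum_{J\ne\emptyset}(\partial_Jv(x))^2\prod_{i\in J}\sigma(x_i)=\operatorname{Var}Q(Y)\le1/4.$$

The singletons give the first claim. In $\operatorname{Var}v(x')$, the term $J$ is multiplied by at most $\lambda^{|J|}\le\lambda$. In the last sum only $|J|\ge2$ occurs, with a factor at most $|J|\lambda^{|J|-1}\le2\lambda$. ∎

We will also use the Donsker–Varadhan inequality

$$\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi.\tag{DV}$$

## B. Deferred Proofs from Section 3

### B.1 The Free Energy

On $I$ we have $0\le a\le\sigma$ and $|a'|\le1$. So $\tau(\cdot,\zeta)$ is an increasing bijection of $I$, with derivative in $[3/4,5/4]$.

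**Lemma B.1.** $c\le m_k\le C$ on $I$ for all $k\le K$.

*Proof.* Let $t_\zeta$ solve $\tau(t_\zeta,\zeta)=x$. Then $m_{k+1}(x)=\mathbb E_\zeta[m_k(t_\zeta)/\partial_t\tau(t_\zeta,\zeta)]$. Since $\partial_t\tau(t_\zeta,\zeta)=1+\eta\zeta a'(x)+O(\eta^2)$, its reciprocal has mean $e^{O(\eta^2)}$. Hence in each round the supremum of the density grows, and its infimum shrinks, by a factor at most $e^{C\eta^2}$. Finally, $K\eta^2=1/16$. ∎

Fix a round $k$. Write $x=x^{(k)}$, $\xi=\xi^{(k)}$, $x^+=x^{(k+1)}$, $m=m_k$ and $M_k=m_k^{\otimes d}$. Put $u=1-v/2\in[1/2,1]$. Given $x$, the kept samples $Z=(Y^1,\dots,Y^N)$ are independent with law

$$q_x(y)=\frac{(1-Q(y)/2)P_x(y)}{u(x)}\le2P_x(y).$$

Let $\nu=M_k\otimes\mathrm{Unif}[-1,1]^d$, viewed as a reference law for $(\xi,\zeta)$. Define

$$A_k=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid\xi)\,\|\,q_\xi^{\otimes N}\big),\qquad B_k=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi,\zeta\mid x^+)\,\|\,\nu(\cdot\mid x^+)\big).$$

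**Lemma B.2.** $\sum_{k<K}(A_k+B_k)\le N$.

*Proof.* For a random point $X$, define the free energy

$$\mathcal F_k(X)=\mathrm{KL}(\mathrm{law}(X)\|M_k)-N\,\mathbb E\log u(X).$$

It is nonnegative, and $\mathcal F_0(x^{(0)})\le N\log2$.

Consider the finite measure $\Pi(dx,Z)=M_k(dx)\prod_j(1-Q(Y^j)/2)P_x(Y^j)$. Its first marginal is $u^NM_k$. Its two conditional laws are $q_x^{\otimes N}$ and the law used for refitting. The chain rule for relative entropy gives

$$\mathcal F_k(x)=\mathrm{KL}(\mathrm{law}(x,Z)\|\Pi)\ge\mathrm{KL}(\mathrm{law}(Z)\|\Pi_Z)=\mathrm{KL}(\mathrm{law}(\xi,Z)\|\Pi)=\mathcal F_k(\xi)+A_k.$$

Under $\nu$, the point $x^+$ has law $M_{k+1}$. The chain rule therefore also gives

$$\mathrm{KL}(\mathrm{law}(\xi)\|M_k)=\mathrm{KL}(\mathrm{law}(\xi,\zeta)\|\nu)=\mathrm{KL}(\mathrm{law}(x^+)\|M_{k+1})+B_k.$$

By Lemma A.1 with $\lambda=\eta^2$, given $\xi$, the variable $u(x^+)$ has mean $u(\xi)$ and variance at most $\eta^2/16$. Since $\log''\ge-4$ on $[1/2,1]$, we get $\mathbb E\log u(x^+)\ge\mathbb E\log u(\xi)-\eta^2/8$. Hence

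$$\mathcal F_{k+1}(x^+)\le\mathcal F_k(x)-A_k-B_k+N\eta^2/8.$$

Sum over $k$ and use $\log2+1/128<1$. ∎

### B.2 Technical Lemmas

Let $L_i(t)=t^{n_i}(1-t)^{N-n_i}$ and

$$S_i=\frac{L_i'(\xi_i)}{L_i(\xi_i)}=\frac{n_i-N\xi_i}{\sigma(\xi_i)}.$$

Unless an argument is shown, $g_i$, $z_i$ and $\delta_i$ are evaluated at $\xi$.

**Lemma B.3.** If the weights $w_i=w_i(\xi)$ satisfy $0\le w_i\le\Lambda\sigma(\xi_i)$, then

$$\frac N4\,\mathbb E\sum_iw_ig_i^2\le32\Lambda A_k-\mathbb E\sum_iw_ig_iS_i.$$

*Proof.* By scaling, assume $\Lambda=1/32$. Given $\xi$, put

$$\theta_i=-\frac{w_ig_i}{\sigma(\xi_i)},\qquad\varphi(y)=\sum_i\theta_i(y_i-\xi_i),\qquad V=\sum_i\theta_i^2\sigma(\xi_i).$$

Then $\sum_j\varphi(Y^j)=-\sum_iw_ig_iS_i$, and

$$\mathbb E_{q_\xi}\varphi=\frac{\sum_iw_ig_i^2}{2u(\xi)}\ge\frac12\sum_iw_ig_i^2,\qquad8V\le\frac14\sum_iw_ig_i^2.$$

Since $|\theta_i|\le1$ and $e^t\le1+t+t^2$ on $[-1,1]$, independence gives $\mathbb E_{P_\xi}e^{\pm\varphi}\le e^V$. Take independent $Y,Y'\sim q_\xi$. By Jensen's inequality, symmetry and $q_\xi\le2P_\xi$,

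$$\mathbb Ee^{\mathbb E\varphi-\varphi(Y)}\le\mathbb E\cosh(\varphi(Y')-\varphi(Y))\le1+4(e^{2V}-1)\le e^{8V}.$$

Applying (DV) given $\xi$ yields $\mathbb E\big[N\,\mathbb E_{q_\xi}\varphi-\sum_j\varphi(Y^j)\big]\le A_k+8N\,\mathbb EV$. Substituting the bounds above proves the claim. ∎

The next lemma is the step that removes the dimension.

**Lemma B.4.** The quantity $W_k=\mathbb E\sum_ia(\xi_i)^2g_i^2$ satisfies

$$W_k\le C\left(\frac{KB_k}{N^2}+\frac{A_k}N+\frac1K\right).$$

*Proof.* Let $\Psi$ and $L$ be continuously differentiable on $I$, and put $f(t,\zeta)=\Psi(\tau(t,\zeta))(1-\zeta^2)L(t)$. Direct differentiation gives

$$\partial_\zeta(f\,\partial_t\tau)-\partial_t(f\,\partial_\zeta\tau)=-\Psi(\tau)\big[2\zeta L\,\partial_t\tau+\eta(1-\zeta^2)aL'\big].$$

The left side integrates to zero over $I\times[-1,1]$, because $f$ vanishes at $\zeta=\pm1$ and $\partial_\zeta\tau=\eta a$ vanishes at the endpoints of $I$. Thus

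$$\iint\Psi(\tau)\,2\zeta\,\partial_t\tau\,L=-\eta\iint\Psi(\tau)(1-\zeta^2)\,aL'.\tag{1}$$

Let $U_i=2\zeta_i\,\partial_t\tau(\xi_i,\zeta_i)/m(\xi_i)$, so $|U_i|\le C$. Under $\nu(\cdot\mid x^+)$ the $U_i$ are independent, and (1) with $L=1$ shows that they have mean zero.

Put $\Psi_i=\kappa\,a(x_i^+)g_i(x^+)$ for a constant $\kappa>0$. Note that $\frac34a(\xi_i)\le a(x_i^+)\le\frac54a(\xi_i)$. By (DV) given $x^+$, Hoeffding's lemma and then Lemma A.1,

$$\mathbb E\sum_i\Psi_iU_i\le B_k+C\,\mathbb E\sum_i\Psi_i^2\le B_k+C\kappa^2(W_k+\eta^2).\tag{2}$$

We now evaluate the left side. Condition on $Z$ and on all pairs $(\xi_j,\zeta_j)$ with $j\ne i$. Then $g_i(x^+)$ is fixed and $(\xi_i,\zeta_i)$ has density proportional to $mL_i$. By (1) with $L=L_i$,

$$\mathbb E[\Psi_iU_i]=-\kappa\eta\,\mathbb E\left[g_i(x^+)\,a(x_i^+)(1-\zeta_i^2)\frac{a(\xi_i)}{m(\xi_i)}S_i\right]=-\kappa\eta\,\mathbb E[w_ig_iS_i],$$

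where

$$w_i=\frac{a(\xi_i)}{m(\xi_i)}\,\mathbb E_{\zeta_i}\big[(1-\zeta_i^2)\,a(\tau(\xi_i,\zeta_i))\big].$$

The second equality averages over $\zeta$: the factor $g_i(x^+)$ does not involve $\zeta_i$ and has mean $g_i(\xi)$. We have $c\,a(\xi_i)^2\le w_i\le C\sigma(\xi_i)$. Lemma B.3 and (2) give

$$\kappa\eta\,(cNW_k-CA_k)\le B_k+C\kappa^2(W_k+\eta^2).$$

Choose $\kappa=c'\eta N$, with $c'$ small enough to absorb the $W_k$ on the right, and use $\eta^2=1/(16K)$. ∎

**Lemma B.5.** Let $H_i\ge0$ be a Lipschitz function on $[0,1-2\gamma]$, which may depend on $|g_i|$. Suppose $H_i(0)=0$ and $H_i(z_i)\le\Lambda\sigma(\xi_i)$. Then

$$\mathbb E\sum_i\frac{J_i}{m(\xi_i)}\le\frac{C\Lambda A_k}N,\qquad\text{where }J_i=H_i(z_i)g_i^2-\frac4N|g_i|H_i'(z_i).$$

*Proof.* Put $w_i=H_i(z_i)/m(\xi_i)$ and condition on $Z$ and $\xi_{-i}$. This fixes $g_i$, and we may assume $g_i\ne0$. Use $z=z_i$ as the coordinate on $I$, so that $g_iS_i=|g_i|\,\partial_z\log L_i$. Integration by parts gives $-\int H_i\,\partial_zL_i\le\int H_i'L_i$, because $H_i$ vanishes at $0$ and is nonnegative at the other endpoint. Hence

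$$-\mathbb E[w_ig_iS_i]\le\mathbb E\big[|g_i|H_i'(z_i)/m(\xi_i)\big].$$

Insert this into Lemma B.3. ∎

### B.3 Proof of Theorem 3.3

Each query is kept with probability at least $1/2$, which gives the query count. By Lemma B.2, the averages of $A_k$ and $B_k$ over $k$ are at most $N/K$. We apply Lemma B.5 three times, always using $c\le m\le C$. When $\gamma>0$, any $H_i\le2$ is admissible with $\Lambda=4/\gamma$.

*The bound with $d/N^2$.* Take $H_i(z)=z^2$. Then $J_i=\delta_i^2-8\delta_i/N\ge\delta_i^2/2-32/N^2$. Hence

$$\mathbb E\|\delta\|_2^2\le C\left(\frac d{N^2}+\frac{A_k}{\gamma N}\right),$$

and we average over $k$.

*The bound with $1/N$.* Take $H_i(z)=\mu_i\min\{12z^3,2-z\}$ with $\mu_i=\min\{1,N|g_i|\}$. The two branches meet at $z=1/2$.

- If $z_i>1/2$, then $J_i\ge\mu_i|g_i|(|g_i|+1/N)\ge g_i^2\ge\delta_i^2$.
- If $z_i<1/2$, then $J_i\ge-144\delta_i^2$, because $\mu_i|g_i|/N\le g_i^2$. Also $a(\xi_i)=z_i(1-2\gamma-z_i)\ge z_i/4$, so $\delta_i\le4a(\xi_i)|g_i|$.

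It follows that $\mathbb E\|\delta\|_2^2\le C(W_k+A_k/(\gamma N))$. By Lemma B.4, the average of $W_k$ is at most $C(1/N+1/K)$.

*The bound for $\gamma=0$.* Take $H_i(z)=z^2(1-z)$, for which $\Lambda=1$. Then

$$J_i=\frac{4\delta_i}N\left[1+(1-z_i)\left(\frac{N\delta_i}4-3\right)\right]\ge\frac4N\left(\delta_i-\frac9N\right).$$

So $\mathbb E\|\delta\|_1\le C(d/N+A_k)$, and we average over $k$. ∎

### B.4 Proof of Corollary 3.4

For statement 1, take $N$ of order $\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ and $K$ of order $1/(\gamma\varepsilon^2)$.

For statement 2, enlarging the box to the full cube increases $\delta_i$ by $\gamma|g_i|$. By Lemma A.1, it increases $\|\delta\|_2$ by at most $\sqrt{\gamma/2}$. Apply statement 1 with $\gamma=\varepsilon^2/8$ and accuracy $\varepsilon/2$. For the $\ell_1$ claim, take $\gamma=0$, $N$ of order $d/\varepsilon$ and $K$ of order $d/\varepsilon^2$.

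For statement 3, first find $x$ with $\mathbb E\|\delta(x)\|_2\le\gamma^{3/2}\varepsilon^3$, and put $h=\gamma\varepsilon$. Independently round each coordinate within $h$ of an endpoint either to that endpoint or to distance $h$ from it, preserving its mean. Call the result $x'$. Lemma A.1 with $\lambda=h^2/(2\gamma)$ gives $\mathbb E\|g(x')-g(x)\|_2^2\le\varepsilon^2$.

Coordinate $i$ fails to land on the endpoint in the direction $-g_i(x)$ with probability at most $z_i/h$. So the projection of $-g(x)$ onto the tangent cone at $x'$ has expected squared norm at most

$$\frac1h\,\mathbb E\sum_ig_i(x)^2z_i\le\frac1h\,\mathbb E\big[\|g(x)\|_2\|\delta(x)\|_2\big]\le\varepsilon^2.$$

Projection is nonexpansive, so the projection of $-g(x')$ has expected norm at most $2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

## C. Deferred Proofs from Section 4

Auxiliary notation in this appendix is independent of Appendix B. We draw $Q$ at random, so we may assume that the algorithm is deterministic. We fix a sufficiently small absolute constant $c_0$, and only then the constant in $d\ge C\log^3T$. In a bound of the form $Cc_0$, the constant $C$ does not depend on $c_0$.

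**Lemma C.1.** Let $w$ consist of $n$ independent uniform bits. Suppose $Q_w$ takes values in $[1/4,3/4]$ and changes pointwise by at most $h$ when one bit of $w$ is flipped. Then the transcript $\mathcal T$ of $m$ Bernoulli queries has mutual information $\mathsf I(w;\mathcal T)\le6nmh^2$.

*Proof.* By independence, $\mathsf I(w;\mathcal T)\le\sum_i\mathsf I(w_i;\mathcal T\mid w_{-i})$. Each term is at most the largest relative entropy between the transcripts of two strings that differ in one bit. Each answer contributes at most $h^2/(3/16)$ to that relative entropy. ∎

### C.1 Proposition 4.1 for $d\ge\sqrt T$

Let $w$ be uniform in $\{\pm1\}^d$ and put $\theta=c_0T^{-1/4}$. Let $Q(y)$ be $\frac12+\theta\langle w,2y-\mathbf 1\rangle/\sqrt d$, clipped to $[1/4,3/4]$. By Lemma C.1, $\mathsf I(w;\mathcal T)\le24T\theta^2$.

For the output $x$, put $X=\langle w,2x-\mathbf 1\rangle/\sqrt d$. If $x$ were independent of $w$, then $X$ would be $1$-subgaussian. So (DV), applied to the best multiple of $|X|$, gives

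$$\mathbb E|X|\le\sqrt{2(24T\theta^2+\log2)}\le7c_0T^{1/4}+2.$$

By Markov's inequality, with probability at least $1/2$ we have both $\theta|X|\le1/8$ and $|X|\le\sqrt d/4$. Assume this event.

Under $P_x$, the unclipped function has mean $\frac12+\theta X$ and variance at most $\theta^2$. By Chebyshev's inequality, with probability at least $3/4$ no clipping occurs for either value of $Y_i$. Since $Q$ is monotone in each coordinate, $w_ig_i(x)\ge\theta/\sqrt d$ for every $i$. Moreover,

$$\sum_iz_i=d\left(\tfrac12-\gamma\right)+\tfrac12\sqrt d\,X\ge d/4.$$

Thus $\|\delta\|_1\ge\theta\sqrt d/4$. ∎

### C.2 Construction for $d<\sqrt T$

**Parameters.** Let $n$ be the largest multiple of $100$ not exceeding $d/(2+\log_2T)$. Let $D$ be the least positive integer with $n^28^D\ge T$. Put $\beta=c_02^{-D}$ and $r=1/100$. Then $D\le\log_2T$, the number $n$ exceeds any prescribed constant times $\log^2T$, and

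$$\beta\ge\frac{c_0}2\left(\frac{n^2}T\right)^{1/3}.\tag{3}$$

We use $D+2$ blocks of $n$ bits: $D$ *clock blocks* and two *registers*. The remaining bits are ignored. Write $\Delta_b(y,e)$ for the fraction of block $b$ on which $y$ and $e$ differ.

**The clock.** For $f\in[0,1]^D$, let $\chi_j$ be $3f_j-1$ clipped to $[0,1]$, and define

$$\Gamma_0=0,\qquad\Gamma_j=f_j+\Gamma_{j-1}+\chi_j\,(2^j-2-2\Gamma_{j-1}),\qquad\Gamma=\Gamma_D.$$

By induction, $0\le\Gamma_j\le2^j-1$. The function $\Gamma_j$ is $1$-Lipschitz in $\Gamma_{j-1}$ and increases in $f_j$ with slope between $1$ and $3\cdot2^j$. On $\{0,1\}^D$, $\Gamma$ is the position in the reflected Gray code. It lists the corners as $f^0=0,f^1,\dots,f^{2^D-1}$, with consecutive corners differing in one coordinate. The recursion also gives the following property.

> **(M)** If $f_i\notin(1/3,2/3)$ for every $i>j$, then $\Gamma$ is monotone in $f_j$ with slope at least $1$ in absolute value. The direction depends only on $(\chi_i)_{i>j}$, and is increasing if these all vanish.

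We write $\Gamma(y)$ for the value when $f_j$ is the average of clock block $j$.

**The path.** Draw independent uniform *passwords* $w_{-1},w_0,\dots,w_{2^D}\in\{0,1\}^n$. Password $w_s$ belongs to the register $R_s$ determined by the parity of $s$. For $0\le s<2^D$, define two points whose clock blocks are constant and spell $f^s$:

- $e^{2s}$ holds $w_{s-1}$ and $w_s$ in the registers;
- $e^{2s+1}$ holds $w_s$ and $w_{s+1}$.

Put $L=2^{D+1}-1$. For $1\le t\le L$, step $t$ leads from $e^{t-1}$ to $e^t$ and changes a single block $b_t$. Odd steps rewrite a register and even steps advance the clock. Call the passwords *separated* if every step changes at least a third of its block. By Hoeffding's inequality, this fails with probability at most $2^De^{-n/18}\le0.01$.

**The objective.** Define the *valley pieces* and the *gates* by

$$V_t(y)=\beta\big(\Delta_{b_t}(y,e^t)-50t\big)+\sum_{b\ne b_t}\Big[10^4\beta\,\Delta_b(y,e^t)+\big(\Delta_b(y,e^t)-r\big)_+\Big],$$

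$$H_s(y)=\Delta_{R_{s+1}}(y,e^{2s})+\kappa_s\Delta_{R_s}(y,e^{2s})+20\max_{b\text{ clock}}\Delta_b(y,e^{2s})-3,$$

where $\kappa_0=1$ and $\kappa_s=20$ for $s\ge1$. Finally, put

$$V=\min_tV_t,\qquad B=r+\beta\Big(21\,\Gamma+\min\{0,\min_sH_s\}\Big),\qquad Q=\tfrac12+\min\{V,B\}.$$

The background $B$ slopes back toward $e^0$, while the valley $V$ slopes forward toward $e^L$. Call the sum of the positive parts in $V_t$ its *wall*. The definitions give four facts.

- $|B-r|\le Cc_0$, and $V_t$ is within $Cc_0$ of its wall. In particular, $Q\in[1/4,3/4]$.
- A flip in block $b$ changes $B$ by at most $\lambda_b/n$, where $\sum_b\lambda_b\le Cc_0$.
- A flip changes each of $Q$ and $V-B$ by at most $2/n$.
- At most one gate is negative at any point, since $H_s<0$ places every clock average within $0.15$ of $f^s$.

### C.3 Stationary Points Lie at the End of the Path

**Lemma C.2.** Suppose the passwords are separated and $\|\delta(x)\|_1\le\beta r/32$. Then $\mathbb E_{Y\sim P_x}\Delta_{b_L}(Y,e^L)\le r/4$.

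*Proof.* Write $\bar\Delta_b(e)=\mathbb E\Delta_b(Y,e)$. Say that block $b$ is *close* to $e$ if $\bar\Delta_b(e)\le r/4$, and *far* from $e$ otherwise.

*Corrections.* A *correction toward $e$* flips a bit of $y$ that disagrees with $e$. Put $\omega_i=1-\gamma/\mathbb P(Y_i\ne e_i)\in[0,1]$, with $\omega_i=1$ if $\gamma=0$. Moving $x_i$ to the endpoint nearest $e_i$ shows that

$$\delta_i(x)\ge\mathbb E\big[\omega_i\mathbf 1_{Y_i\ne e_i}\big(Q(Y)-Q(Y^{\oplus i})\big)\big].\tag{4}$$

Call $B$ or $V_t$ *active* at $y$ if it attains the minimum defining $Q(y)$. A flip lowers $Q$ at least as much as it lowers any active function.

*Typical points.* Call $y$ *typical* if the following quantities are all within $r/16$ of their means: $V-B$, each $\Delta_b(y,e^t)$, and each weighted fraction $\frac1n\sum_{i\in b}\omega_i\mathbf 1_{y_i\ne e_i^t}$, with the weights for $e^t$. By the bounded-differences inequality, $Y$ is atypical with probability at most

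$$CD2^De^{-cn/D}\le\beta^2/(2D+4).$$

So atypical points contribute at least $-\beta^2$ when (4) is summed over any collection of blocks. At a typical point, a close block is at distance at most $5r/16$, and a far block has weighted fraction at least $r/4-\gamma-r/16\ge r/16$.

*Candidates.* Call $t$ a *candidate* if $\bar\Delta_b(e^t)\le3r$ for all $b\ne b_t$. At a typical point, every other piece has wall at least $3r/2$ and is not active.

Two candidates must be consecutive. Indeed, each step traces a corner or an edge of the clock cube. The mean clock is within $3r$ of both traces in the maximum norm, so the traces intersect. Since the Gray code repeats no corner, the only other possibility is two even steps $t$ and $t+2$. Then $e^t$ and $e^{t+1}$ would be within $6r$ on $b_{t+1}$, contradicting separation.

To compare consecutive pieces, put $\phi(s)=10^4\beta s+(s-r)_+$, $\alpha=\Delta_{b_t}(y,e^t)$ and $\alpha'=\Delta_{b_{t+1}}(y,e^t)$. Then $V_t-V_{t+1}-\phi(\alpha')+\phi(\alpha)$ lies in $[49\beta,51\beta]$. Therefore

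$$\alpha\le5r/16\ \Longrightarrow\ V_{t+1}<V_t,\tag{5}$$

$$\alpha'\le5r/16\ \text{ and }\ \alpha\ge7r/8\ \Longrightarrow\ V_t<V_{t+1}.\tag{6}$$

**Case 1: $\mathbb E(V-B)\le-r/2$.** At typical points only candidate pieces are active. Let $t$ be the smallest candidate.

Every correction of $b_t$ toward $e^t$ lowers each candidate piece by at least $\beta/n$. If $b_t$ were far from $e^t$, then (4) would give $\|\delta\|_1\ge\beta r/16-\beta^2$, a contradiction. So $b_t$ is close to $e^t$.

Suppose $t<L$. By (5), $V_{t+1}$ is active at every typical point. Since $t$ is a candidate, $\bar\Delta_{b_{t+1}}(e^t)\le3r$, so $b_{t+1}$ is far from $e^{t+1}$. Correcting it toward $e^{t+1}$ gives the same contradiction. Hence $t=L$, as claimed.

**Case 2: $\mathbb E(V-B)>-r/2$.** We show that this is impossible. At typical points $V\ge r/4$, so every piece has a positive wall. Let $\theta$ be the probability that $Y$ is typical and $V(Y)<B(Y)$.

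We first show that $\theta\le Cc_0$. If there is no candidate, then $\theta=0$. Otherwise let $t$ be the smallest candidate, and sum (4) over all blocks with $e=e^t$. At a typical point with an active piece, some block contributes to the wall of that piece. This block is far from $e^t$, and each of its corrections lowers the piece by at least $1/n$, because $rn$ is an integer. All other corrections together raise the piece by at most $\beta$. When $B$ is active, all corrections together raise it by at most $Cc_0$. Hence

$$\|\delta\|_1\ge\theta(r/16-\beta)-Cc_0-\beta^2,$$

which gives $\theta\le Cc_0$.

Next we find a path point $e$ and a block far from $e$ with the following property:

> At every typical point, each correction of the block toward $e$ lowers $B$ by at least $\beta/n$ and raises any active piece by at most $10^4\beta/n$.

*(i) Some candidate $t$ has $b_t$ far from $e^{t-1}$.* Take the largest such $t$, and correct $b_t$ toward $e^{t-1}$.

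If $t=2s+1$, then $H_s\le1+160r-3<0$ at typical points. The correction lowers $H_s$ by $1/n$ and leaves $\Gamma$ unchanged. If $t$ is even, the other clock blocks are within $4r$ of $e^t$. By (M), the correction lowers $\Gamma$ by at least $1/n$, while each gate changes by at most $20/n$. In both cases $B$ falls by at least $\beta/n$.

The correction raises $V_t$ by at most $\beta/n$, and lowers $V_{t-1}$ if $t>1$. If $t+1$ is a candidate, maximality makes $b_{t+1}$ close to $e^t$. By (6), $V_{t+1}$ is then active only if $\alpha<7r/8$. In that case its wall does not change, so it rises by at most $10^4\beta/n$.

*(ii) There is no such candidate.* If $t\ge2$ were a candidate, then $b_t$ would be close to $e^{t-1}$, making $t-1$ a candidate too. Block $b_{t-1}$ would then be close to $e^{t-2}$ and within $3r$ of $e^{t-1}$, contradicting separation. So $1$ is the only possible candidate.

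Since $V_1$ has a positive wall at typical points, some block is far from $e^0$. If a clock block is far, correct the one of highest index toward $e^0$. By (M), this lowers $B$ by at least $(21-20)\beta/n$. Otherwise correct a far register toward $e^0$. Then $H_0\le2+20r-3<0$, and the correction lowers $H_0$ by $1/n$. In either case $V_1$ rises by at most $\beta/n$.

Summing (4) over the chosen block gives

$$\|\delta\|_1\ge(1-\theta-\beta^2)\frac{\beta r}{16}-10^4\beta\theta-\beta^2>\frac{\beta r}{32}$$

for small $c_0$, a contradiction. ∎

### C.4 Proposition 4.1 for $d<\sqrt T$

Say that $y$ *opens* $w_s$ if its register $R_s$ differs from $w_s$ in at most $n/4$ bits. A query independent of $w_s$ opens it with probability at most $e^{-n/8}$. Add a final query $Y\sim P_x$, where $x$ is the output, and fix the randomness used to draw it. We show that this query opens the last password with probability at most $0.26$.

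Let $Q_s$ be defined like $Q$, but using only the pieces with $t\le2s+1$ and the gates of index at most $s$. It depends only on $w_{-1},\dots,w_{s+1}$, and one bit of $w_{s+1}$ changes it by at most $\beta/n$. If $y$ opens no password of index above $s$, then $Q(y)=Q_s(y)$. Indeed, each omitted piece then has wall at least $1/4-r$, and each omitted gate is positive.

Consider an oracle with a counter $s$, initially $0$. On a query $y$, it increases $s$ by one if $y$ opens $w_{s+1}$, and then answers according to $Q_s$. A query issued while the counter is $s$ is independent of the passwords of index at least $s+2$. So, except with probability $(T+1)2^De^{-n/8}\le0.01$, no query opens such a password. Outside that exceptional event, this oracle can be coupled to give the same answers as the true one.

Condition on the history and on $w_{-1},\dots,w_s$ at the moment the counter reaches $s$, before the answer is given. Then $w_{s+1}$ is uniform. Continue the algorithm for $m=\lfloor n^2/(600\beta^2)\rfloor$ answers from $Q_s$, ignoring the counter. By Lemma C.1, these answers carry information at most $n/100$ about $w_{s+1}$.

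If the next $m$ queries were independent of $w_{s+1}$, one of them would open it with probability at most $me^{-n/8}\le e^{-n/10}$. By (DV), applied to $n/10$ times the indicator of this event, its actual probability is at most

$$\frac{n/100+\log2}{n/10}\le\frac18.$$

So each of the $2^D$ stages is completed within $m$ queries with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at most half of the stages are that short. Completing all stages then takes at least $2^{D-1}m$ queries, which exceeds $T+1$ because $n^28^D\ge T$ and $c_0$ is small. This proves the bound $0.26$.

If the conclusion of Lemma C.2 holds for $x$, then $Y\sim P_x$ opens the last password with probability at least $0.99$, by Markov's inequality. Hence, with probability at least $1/2$, the passwords are separated and that conclusion fails. It follows that $\mathbb E\|\delta\|_1\ge\beta r/64$, and (3) completes the proof. ∎

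### C.5 Proof of Proposition 4.2

Draw $Q$ from the relevant family above. Then draw $\widetilde Q(y)\sim\mathrm{Bernoulli}(Q(y))$ independently for all $y$. An algorithm with exact access to $\widetilde Q$ need not repeat a query, so its answers are distributed as those of a Bernoulli oracle for $Q$.

Condition on $Q$ and the transcript. This fixes the output $x\in I^d$ and leaves the unqueried entries independent. The difference $\widetilde g_i(x)-g_i(x)$ is a signed weighted sum of the variables $\widetilde Q(y)-Q(y)$. The absolute weights sum to $2$, and each is at most $\epsilon_d=e^{-\gamma(d-1)}$. Queried entries contribute at most $T\epsilon_d$. The remaining sum has mean zero and variance at most $\epsilon_d$. By Definition 3.2, $|\widetilde\delta_i-\delta_i|\le|\widetilde g_i-g_i|$, so

$$\mathbb E\|\widetilde\delta-\delta\|_1\le d\big(T\epsilon_d+\sqrt{\epsilon_d}\big).$$

For $d\ge C_\gamma\log^3T$, this is less than half of the lower bound in Proposition 4.1. Some fixed $\widetilde Q$ therefore satisfies that bound with half the constant. ∎
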